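# What the mean and covariance guarantee for adaptive routing in a spatially dependent network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive routing policies are often computed from a Gaussian model fitted to the mean and covariance of the per-edge travel times. We ask how much of the predicted gain in expected travel time survives when only these two moments are correct. We construct a network with $q$ edges and a sub-Gaussian law under which each edge time, and the vector of all route totals, has exactly the fitted Gaussian distribution. The Gaussian model predicts a gain of order $q^{1/4}$. Yet no policy gains more than a constant, and the Gaussian-optimal policy loses at least a constant times $q^{1/2}$.

Conversely, consider any acyclic network with $N$ routes of equal mean. One randomized policy based on the two moments retains a fraction $(\log N)^{-1/2}$ of the predicted gain under all laws obeying a fixed sub-exponential tail bound. Another retains a fraction $q^{-1/4}$ under all centrally symmetric such laws. These guarantees hold up to logarithmic factors, which also involve the ratio of the largest route standard deviation to the predicted gain. Both exponents are best possible.

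## 1 INTRODUCTION

When travel times are correlated, the delays met early in a trip carry information about the roads ahead. A traveler who reacts to them can beat every route fixed in advance. Under a Gaussian model, the size of this advantage is determined by the mean vector and the covariance matrix. This paper studies what those parameters guarantee when the model is wrong.

### 1.1 Background and motivation

Kamphuis, Mandjes and Serra (2025) estimate the mean and covariance from probe vehicles and pass the estimates to Gaussian routing policies. They regard normality as a working model on which little depends, for three main reasons.

- Their estimators are averages, and route travel times are sums, so both benefit from the central limit theorem (their Remark 1 and Section 6).
- They expect their results to extend to sub-Gaussian laws (their Remark 9).
- Their routing procedure performs well on several non-Gaussian laws (their Experiment 4).

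An adaptive policy, however, relies on conditional means along a route that it selects itself. We show that light tails and exactly normal route totals do not control these conditional means. This leaves the estimation results of that paper untouched, but limits how far its routing conclusions extend.

### 1.2 Existing literature & research gap

#### 1.2.1 Discussion of earlier papers

Polychronopoulos and Tsitsiklis (1996) study adaptive routing under a known joint law. Flajolet, Blandin and Jaillet (2018) allow the law to be uncertain, but their ambiguity sets constrain each edge separately and so do not describe covariances between edges.

Ambiguity sets based on two moments are standard in robust optimization (Delage and Ye, 2010), as are decision rules linear in the observations (Ben-Tal et al., 2004). Vayanos, Georghiou and Yu (2020) and Jin et al. (2024) give solution methods for robust problems in which the decisions determine what is observed.

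The closest results in spirit concern online selection under pairwise independence. Caragiannis et al. (2021) show that it suffices for a constant-factor prophet inequality with a single choice. Dughmi, Kalayci and Patel (2024) show that constant factors fail for general matroids, and prove matching bounds. In those problems dependence is an obstacle, whereas in routing it is the source of the gain.

#### 1.2.2 Research gap

We know of no earlier answer to the following questions.

- Can the gain predicted from a correct covariance matrix be out of reach of every policy, even one that knows the true law, although all route totals are Gaussian?
- What fraction of that gain can be secured from two moments alone?

### 1.3 Contributions

- Theorem 1 gives a series of two-way road choices and a sub-Gaussian law with exactly Gaussian edge marginals and route totals. Every policy obtains at most a fraction $O((\log N)^{-1/2})=O(q^{-1/4})$ of the Gaussian gain. Algorithm 1 of Kamphuis et al. (2025), given the exact parameters, has an on-time probability tending to zero, while every fixed route has probability $1/2$.
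- Theorem 2 secures the fraction $(\log N)^{-1/2}$, up to a logarithmic factor, on every acyclic network with routes of equal mean. It assumes sub-exponential tails.
- Theorem 3 secures the fraction $q^{-1/4}$, up to logarithmic factors, if the law is also centrally symmetric. A second construction in Theorem 1 shows that this exponent is sharp.

Without symmetry, the optimal exponent in $q$ lies between $1/4$ and $1/2$, and we do not determine it.

### 1.4 Statistical aspects

We take the mean and covariance to be known exactly. The limits in Theorem 1 hold for all policies, including those that know the true law. They therefore apply to every policy trained on independent probe data, whatever the estimator and the sample size. In the sub-Gaussian example, no test based only on trip durations, or only on one edge, can detect the misspecification.

### 1.5 Organization

Section 2 treats a three-edge network, and Section 3 defines the model. Section 4 states the results, Section 5 gives examples, and Section 6 discusses open questions. The proofs are in Appendices A–C.

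## 2 MOTIVATIONAL EXAMPLE

In Section 2 of Kamphuis et al. (2025), a traveler crosses one edge and then chooses between two parallel edges. The three travel times have mean 10 and variance 1, with $\operatorname{Cov}(T_1,T_2)=-\operatorname{Cov}(T_1,T_3)=1/2$ and $\operatorname{Cov}(T_2,T_3)=0$. Write
$$X=T_1-10,\qquad D=\frac{T_2-T_3}{2}=\frac{X+Q}{2}.$$
Then $Q$ has variance 1 and is uncorrelated with $X$. Encode the choice by $S=1$ for the second edge and $S=-1$ for the third. The gain over a fixed route is $-\mathbb E[SD]$.

Under normality the best rule is $S=-\operatorname{sign}X$, which gains about $0.40$. Now let $X$ have the Laplace distribution with variance 1, and put $Q=X-\sqrt2\operatorname{sign}X$. Since $\mathbb E|X|=1/\sqrt2$, the first two moments are unchanged. The same rule now gains $\mathbb E|X|-1/\sqrt2=0$.

Randomization repairs this. A rule with $\mathbb E[S\mid X]=-\lambda X$ would gain $\lambda/2$ under every law with these moments. It must be clipped to $[-1,1]$, but clipping costs little when $\lambda$ is small and the tails are light.

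With many decisions, the probability of following a route is a product of choice probabilities and is no longer linear in the observations. Our results determine how small $\lambda$ must then be in the worst case.

## 3 NOTATION AND MODEL DESCRIPTION

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$.

### 3.1 The traffic network

The network is a finite acyclic directed multigraph with $q$ edges. A *route* is a path from a given origin to a given destination, identified with its indicator vector $p\in\{0,1\}^q$. There are $N\ge2$ routes, and every edge lies on one. A *prefix* is an initial segment of a route.

The vector $T$ of travel times has mean $\mu$ and covariance $\Sigma$. The *delay* of edge $e$ is $T_e-\mu_e$. A *policy* chooses each edge using the times of the edges already crossed and private randomness independent of $T$.

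**Assumption 1.** The matrix $\Sigma$ is positive definite.

**Assumption 2.** All routes have the same mean travel time $m$.

Put $g=\Sigma^{-1/2}(T-\mu)$ and $a_p=\Sigma^{1/2}p$. Route $p$ takes time $m+\langle a_p,g\rangle$, and $\sigma=\max_p|a_p|$ is the largest route standard deviation. The *gain* of a policy $\pi$ under a law $P$ is
$$\Gamma(\pi,P)=m-\mathbb E_P[\text{travel time of }\pi].$$
Let $P_0=\mathcal N(\mu,\Sigma)$, and define the *Gaussian gain* $G=\sup_\pi\Gamma(\pi,P_0)$. Comparison with $\mathbb E\max_p\langle -a_p,g\rangle$ gives
$$G\le\sigma\min\{\sqrt{2\log N},\sqrt q\}.\tag{1}$$

**Assumption 3.** $G>0$.

**Remark 1.** Assumption 2 makes all fixed routes equally good in expectation, so that the whole gain is due to adaptation. It holds in Section 2 and for the 70 shortest routes in the grid experiments of Kamphuis et al. (2025). It is a restriction on our positive results.

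### 3.2 The admissible laws

For $\alpha\in\{1,2\}$ and $K\ge1$, let $\mathcal C_\alpha(K)$ consist of the laws with mean $\mu$ and covariance $\Sigma$ such that
$$\|\langle\theta,g\rangle\|_r\le Kr^{1/\alpha}|\theta|\qquad(\theta\in\mathbb R^q,\ r\ge2).\tag{2}$$
These are the sub-Gaussian laws for $\alpha=2$ and the sub-exponential laws for $\alpha=1$. Let $\mathcal C_1^{\rm sym}(K)$ consist of the laws in $\mathcal C_1(K)$ under which $g$ and $-g$ have the same distribution. The *guaranteed fraction* of a class $\mathcal C$ is
$$\rho(\mathcal C)=\frac1G\sup_\pi\inf_{P\in\mathcal C}\Gamma(\pi,P).$$

## 4 THE GUARANTEED GAIN

### 4.1 A network on which almost all of the gain is lost

Fix $L\ge2$ and put $\delta=L^{-2}$. Consider centered, uncorrelated variables of variance 1,
$$U_t,\ Q_t\quad(1\le t\le L),\qquad W_{it},\ R_{it}\quad(1\le i<t\le L).$$
For $s=\pm1$ define
$$X_{it}(s)=R_{it}+\delta sW_{it},\qquad Y_t=\delta U_t-\frac1{\sqrt L}\sum_{i<t}R_{it},\qquad D_t=\frac{U_t}{\sqrt L}+Q_t.\tag{3}$$
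Each occurrence of $\varepsilon$ below is a new standard normal variable, independent of everything else. A *marker* with value $X$ is a pair of consecutive edges with delays $X$ and $-X+\varepsilon/L$. It shows $X$ to the traveler without adding $X$ to the trip.

The network consists of $L$ stages in series. Stage $t$ has two parts:

1. a marker with value $Y_t$, crossed by every route;
2. two parallel roads labeled $s=\pm1$, where road $s$ consists of markers with values $X_{t,t+1}(s),\dots,X_{t,L}(s)$, followed by one edge with delay $sD_t+\varepsilon/L$.

All edges have the same mean, which may be arbitrarily large. This determines $\mu$ and $\Sigma$.

**Theorem 1.** *This instance satisfies Assumptions 1–3, with*
$$q=2L(L+1),\qquad N=2^L,\qquad \sigma^2\le L+3,\qquad G\ge0.56\sqrt L.$$
*The Gaussian gain is attained by a policy $\pi_0$, and the following hold.*

*(a) There is a law $P_*\in\mathcal C_2(2)$ under which each edge time, and the vector of all $N$ route totals, has the same distribution as under $P_0$, and*
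$$\Gamma(\pi,P_*)\le2\quad\text{for every policy }\pi,\qquad\Gamma(\pi_0,P_*)\le-\frac{G^2}4+G+1.$$
*The probability that $\pi_0$ arrives within time $m$ is at least $0.71$ under $P_0$ for large $L$. Under $P_*$ it is $O(1/L)$.*

*(b) For every integer $k\ge1$ there is a law $P_k\in\mathcal C_1^{\rm sym}(1)$ under which the vector of route totals has the same distribution as under $P_0$, and*
$$\Gamma(\pi,P_k)\le C_kL^{1/(2k+2)}\quad\text{for every policy }\pi.$$

**Remark 2.** Let $S_t$ be the road chosen in stage $t$. Before making this choice, the traveler can compute
$$\frac1\delta\Big(Y_t+\frac1{\sqrt L}\sum_{i<t}X_{it}(S_i)\Big)=U_t+\frac1{\sqrt L}\sum_{i<t}S_iW_{it}.\tag{4}$$
This is a noisy forecast of $U_t$, and its noise depends on all earlier choices. The traveler uses the forecasts to push down
$$A=\frac1{\sqrt L}\sum_{t=1}^LS_tU_t.$$
Under $P_0$ the expected delay is $\mathbb EA$. Under $P_*$ it is $\mathbb E[A+A^2/4]$ up to a bounded error, and $A+A^2/4\ge-1$. Under $P_k$, pushing $A$ away from zero inflates the noise in (4).

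### 4.2 Policies that use only two moments

**Theorem 2.** *Let Assumptions 1–3 hold, let $\alpha\in\{1,2\}$ and $K\ge1$, and put $H=\sqrt{2\log(2N)}$. Then*
$$\rho(\mathcal C_\alpha(K))\ \ge\ \frac{c}{KH\,\log^{1/\alpha}(2K\sigma H/G)}.$$

The proof starts from a near-optimal Gaussian policy. It replaces the probability of following each prefix by a damped linear approximation, and shows that a traveler can realize all these approximations at once, up to a small error.

Since $\log N$ can be of order $q$, Theorem 2 may give only about $q^{-1/2}$. Symmetry gives a better exponent.

**Theorem 3.** *Let Assumptions 1–3 hold and let $K\ge1$. Then*
$$\rho(\mathcal C_1^{\rm sym}(K))\ \ge\ \frac{c}{Kq^{1/4}\log^{3/2}(2Kq\sigma/G)}.$$

Here the traveler simulates a private vector $\widetilde T\sim P_0$ and runs a near-optimal Gaussian policy on $\widetilde T+\lambda(T-\mu)$. The small coefficient $\lambda$ is drawn at random before departure and may be negative.

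The instance of Theorem 1 satisfies $\sigma\le3G$. Choosing the largest admissible $L$ in that theorem, and comparing with Theorems 2 and 3, gives the following.

**Corollary 1.** *Consider all instances satisfying Assumptions 1–3 and $\sigma\le3G$.*

*(i) Over those with at most $N\ge16$ routes,*
$$\frac{c}{\sqrt{\log N\,\log\log N}}\le\inf\rho(\mathcal C_2(2))\le\frac{C}{\sqrt{\log N}}.$$

*(ii) Over those with at most $q$ edges, $\inf\rho(\mathcal C_1^{\rm sym}(2))=q^{-1/4+o(1)}$ as $q\to\infty$.*

## 5 EXAMPLES

**Example 1 (Gaussian replanning).** At each vertex, Algorithm 1 of Kamphuis et al. (2025) lists several continuations of smallest conditional mean. It then takes the first edge of the one with the largest Gaussian on-time probability.

At the fork of stage $t$ in our network, all continuations have the same conditional variance under $P_0$. Their conditional means depend only on the road taken at that fork. With the exact $\mu$ and $\Sigma$, the algorithm therefore coincides with the policy $\pi_0$ of Appendix B.1. Under $P_*$ it meets the deadline $m$ with probability $O(1/L)$, whereas every fixed route meets it with probability exactly $1/2$.

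**Example 2 (a deadline that no policy meets).** Delete $Q_t$ from (3). Then $\sigma^2\le9/4$, while $G$ and the proof of Theorem 1(b) are unchanged. Consider the deadline $m-G/2$.

Under the Gaussian law, $\pi_0$ meets it with probability tending to 1, since $A$ has mean $-G$ and variance at most 1 (Appendix B.1). Under $P_1$, every policy has $\mathbb E|A|\le CL^{1/4}$ (Appendix B.3). By Markov's inequality, every policy then meets the deadline with probability $O(L^{-1/4})$.

**Example 3 (the logarithm in Theorem 2).** The proof of Theorem 2 uses (2) only for combinations of edge delays on a single route. Under this weaker hypothesis, the bound for $\alpha=2$ is sharp up to a constant.

Take a perfect binary tree of depth $L$ preceded by a root edge, and give these edges independent $\mathcal N(0,1/L)$ delays. For the route with choices $s\in\{\pm1\}^L$, let $A_s$ be the sum over $t$ of $s_t$ times the delay just before choice $t$. Thus $A_s$ is standard normal. Join leaf $s$ to the destination by an edge with delay
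$$\zeta_s+\mathbf 1\{A_s>b\}-\Phi(-b).$$
Here $b\ge1$, the $\zeta_s$ are further independent standard normals, and $\Phi,\phi$ denote the standard normal distribution function and density. The indicator is bounded and $\zeta_s$ is independent, so (2) holds on each route with $\alpha=2$ and an absolute $K$.

Every policy gains at most $\Phi(-b)\le\phi(b)/b$. In the Gaussian model with the same covariance, the last delay has conditional mean $\phi(b)A_s$. Choosing each sign opposite to the preceding delay shows that $G\ge\phi(b)\sqrt L/2$. The guaranteed fraction is therefore at most $2/(b\sqrt L)$. Since $\sigma\le C$, the bound of Theorem 2 is at least $c/(b\sqrt L)$.

## 6 DISCUSSION

Exact knowledge of the mean and covariance, sub-Gaussian tails and exactly normal route totals do not make a Gaussian routing policy safe. When routes have equal means, a randomized policy can still retain part of the predicted gain. We have determined that part up to lower-order factors in terms of $\log N$ and, for symmetric laws, in terms of $q$.

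Three questions remain open.

- Without symmetry, Theorems 1 and 2 and the bound $N\le2^q$ place the worst-case fraction between $q^{-1/2-o(1)}$ and $Cq^{-1/4}$ when $\sigma\le3G$. We do not know the exact exponent.
- Our counterexample has long-range dependence and an ill-conditioned covariance matrix, and it is not a model of typical traffic. We do not know whether a polynomial loss can occur when the condition number is bounded.
- The policies of Theorems 2 and 3 start from a near-optimal Gaussian policy. We have not addressed the cost of computing them.

## APPENDIX A. PRELIMINARIES

The following three facts are known. The first is the Gaussian level-1 inequality; compare O'Donnell (2014).

**Lemma 1.** *Let $g$ be standard normal, let $x(g)\in[0,1]$ have mean $w>0$, and put $h=\mathbb E[g\,x(g)]/w$. Then $|h|^2\le2\log(1/w)$. If $x$ depends only on the projection of $g$ onto a subspace, then $h$ lies in that subspace.*

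*Proof.* Jensen's inequality gives
$$e^{|h|^2}\le\mathbb E[e^{\langle h,g\rangle}x(g)]/w\le e^{|h|^2/2}/w.$$
For the second claim, the component of $g$ orthogonal to the subspace is centered and independent of $x(g)$. ∎

**Lemma 2** (hypercontractivity; Janson, 1997, Chapter 5). *A polynomial $f$ of degree at most 2 in independent standard normal variables satisfies $\|f\|_r\le(r-1)\|f\|_2$ for $r\ge2$.*

The next device for extracting a linear term comes from Pisier's estimate of the $K$-convexity constant; see Pisier (1989, Chapter 2).

**Lemma 3.** *For each $n\ge1$ there is a random variable $\xi\in[-1,1]$ such that $\mathbb Ef(\xi)=f'(0)/n$ for every odd polynomial $f$ of degree at most $n$.*

*Proof.* Bernstein's inequality states that $|f'(0)|\le n\max_{[-1,1]}|f|$. By the Hahn–Banach and Riesz theorems, $f\mapsto f'(0)/n$ is represented by a signed measure on $[-1,1]$ of total variation at most 1. Replace its negative part by the positive measure obtained by reflection about 0, and put any missing mass at 0. Integrals of odd functions do not change. ∎

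## APPENDIX B. PROOF OF THEOREM 1

Stage $t$ has $4+4(L-t)$ edges, so $q=2L(L+1)$. All $2^L$ routes have equally many edges, which gives Assumption 2. The variables $X_{it}(\pm1)$ and $Y_t$ are linearly independent, and each remaining edge has its own $\varepsilon$. This gives Assumption 1.

The total delay of a policy is
$$\sum_{t=1}^LS_tD_t+\mathcal E,\tag{5}$$
where $\mathcal E$ sums the $L(L+3)/2$ terms $\varepsilon/L$ met on the route. Each is independent of what was seen before its edge. Hence $\mathbb E\mathcal E=0$ and $\mathbb E\mathcal E^2\le5/4$. For fixed routes, (5) gives $\sigma^2\le L+9/4$. It also shows that the route totals are functions of $U$, $Q$ and the $\varepsilon$'s.

*Column $t$* consists of $U_t,Q_t,(W_{it},R_{it})_{i<t}$ and the auxiliary variables with subscript $t$ introduced below. Let $\mathcal F_t$ be generated by:

- the private randomness and all the $\varepsilon$'s;
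- columns $1,\dots,t-1$;
- $Y_t$ and the variables $X_{it'}(S_i)$ with $i<t\le t'$.

Let $\mathcal F_{L+1}$ contain all variables. This is a filtration. Moreover, $\mathcal F_t$ contains everything observed before choice $t$, so $S_t$ is $\mathcal F_t$-measurable.

For fixed signs $s=(s_1,\dots,s_{t-1})$, define $\mathcal F_t^s$ in the same way with $s_i$ in place of $S_i$. The event that the first $t-1$ choices equal $s$ belongs to $\mathcal F_t^s$, and the two $\sigma$-fields agree on that event. Conditional expectations given $\mathcal F_t$ can therefore be computed with the earlier choices held fixed.

### B.1 The Gaussian law

Under $P_0$ the basic variables are independent standard normals. The conditional mean $\widehat U_t=\mathbb E[U_t\mid\mathcal F_t]$ is a linear function of the observed values $Y_t$ and $(X_{it}(S_i))_{i<t}$. Its coefficients do not depend on the signs.

The choice $S_i$ is a function of the private randomness, of $U,R,Q,\varepsilon$, and of the $W_{jt}$ with $j<i$. By induction on $i$, the variables $S_iW_{it}$ are therefore independent standard normals, independent of $(U,R)$, under every policy. It follows that the pairs $(U_t,\widehat U_t)$ are independent and have centered Gaussian laws that do not depend on the policy. Regression on (4) alone shows that $\operatorname{Var}\widehat U_t\ge1/2$.

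Since $Q_t$ is independent of $\mathcal F_t$,
$$\Gamma(\pi,P_0)=-\mathbb EA=-L^{-1/2}\sum_t\mathbb E[S_t\widehat U_t].$$
This is maximized by the policy $\pi_0$ given by $S_t=-\operatorname{sign}\widehat U_t$. Thus
$$G=L^{-1/2}\sum_t\mathbb E|\widehat U_t|\ge0.56\sqrt L.$$
Under $\pi_0$, the variable $A$ is a sum of independent terms, with mean $-G$ and variance at most 1.

The choices of $\pi_0$ depend only on $(U,W,R)$. Given these variables, (5) is normal with mean $A$ and variance $L+O(1)$. The on-time probability is therefore at least $\Phi(0.56)-o(1)$, which exceeds $0.71$ for large $L$.

### B.2 Proof of part (a)

**The law.** Let $U,W,R$ and $\zeta_1,\dots,\zeta_L$ have independent standard normal entries. Put $V_t=\sum_{i<t}U_i^2$ and $I_t=\mathbf 1\{V_t\le4L\}$, and define
$$Q_t=\frac{I_t}{2\sqrt L}\sum_{i<t}U_iW_{it}+\Big(1-\frac{I_tV_t}{4L}\Big)^{1/2}\zeta_t.\tag{6}$$
Given $U$, the $Q_t$ are independent standard normals. Hence $(U,Q,\varepsilon)$ has the same law as under $P_0$, and so does $(U,W,R,\varepsilon)$. This proves the claims about edge marginals and route totals.

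The only covariance still to be checked is $\mathbb E[Q_tW_{it}]=\mathbb E[I_tU_i]/(2\sqrt L)$, which vanishes by symmetry. So $P_*$ has covariance $\Sigma$.

Any linear combination of delays is a sum of two uncorrelated variables, each normal: one built from $Q$, and one from $(U,W,R,\varepsilon)$. If their standard deviations are $b_1,b_2$, the $L^r$ norm of the sum is at most
$$\sqrt r\,(b_1+b_2)\le\sqrt{2r}\,(b_1^2+b_2^2)^{1/2}.$$
Hence $P_*\in\mathcal C_2(2)$.

**The delay of an arbitrary policy.** Define
$$\eta_{it}=S_iW_{it}-U_t/\sqrt L-\delta R_{it}.$$
For fixed signs, (3) gives
$$\operatorname{Cov}(\eta_{it},X_{jt}(s_j))=(\delta-\delta)\mathbf 1\{i=j\}=0,\qquad\operatorname{Cov}(\eta_{it},Y_t)=-\frac\delta{\sqrt L}+\frac\delta{\sqrt L}=0.$$
These variables are jointly normal, and the other generators of $\mathcal F_t^s$ do not involve $U_t,W_{\cdot t},R_{\cdot t}$ or $\zeta_t$. Thus, for fixed signs, $((\eta_{it})_{i<t},\zeta_t)$ is independent of $\mathcal F_t^s$. Consequently
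$$M=\sum_tS_t\Big[\frac{I_t}{2\sqrt L}\sum_{i<t}S_iU_i\eta_{it}+\Big(1-\frac{I_tV_t}{4L}\Big)^{1/2}\zeta_t\Big]$$
is a sum of martingale differences. The inner sum has conditional variance
$$(1+\delta^2)V_t+\frac1L\Big(\sum_{i<t}S_iU_i\Big)^2\le3V_t.$$
Therefore $\mathbb EM=0$ and $\mathbb EM^2\le4L$.

Put $V=\sum_{t\le L}U_t^2$. Substitute $W_{it}=S_i(\eta_{it}+U_t/\sqrt L+\delta R_{it})$ into (6), and use
$$2\sum_{i<t}S_iU_iS_tU_t=LA^2-V,$$
where the sum runs over all pairs $i<t$. This gives
$$\sum_tS_tD_t=A+\frac{A^2}4-\frac V{4L}+M+E_1+E_2,\tag{7}$$
with the following sums over pairs as errors:
$$E_1=-\frac1{2L}\sum_{i<t}(1-I_t)S_iU_iS_tU_t,\qquad E_2=\frac\delta{2\sqrt L}\sum_{i<t}I_tS_tS_iU_iR_{it}.$$

Since $(\sum_t|U_t|)^2\le LV$, we have
$$|E_1|\le\frac V4\mathbf 1\{V>4L\}\le\frac{(V-L)^2}{9L}.$$
As $\operatorname{Var}V=2L$, it follows that $\mathbb E|E_1|\le2/9$. Also $\mathbb E|E_2|\le\delta L^2/(4\sqrt L)\le1/4$. Taking expectations in (7) yields
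$$-\Gamma(\pi,P_*)\ge\mathbb E\big[A+A^2/4\big]-\tfrac34\ge-\tfrac74.\tag{8}$$

**The Gaussian-optimal policy.** The choices of $\pi_0$ depend only on $(U,W,R)$, so $A$ still has mean $-G$ and variance at most 1. The first inequality in (8), together with $\mathbb EA^2\ge G^2$, gives the stated bound on $\Gamma(\pi_0,P_*)$.

By Chebyshev's inequality, $A\le-\sqrt L/2$ with probability $1-O(1/L)$. On that event $A+A^2/4\ge L/20$ for large $L$. The variable $M+\mathcal E$ has second moment $O(L)$, and $E_1+E_2-V/(4L)$ has first absolute moment at most $3/4$. Each exceeds $L/50$ in absolute value with probability $O(1/L)$. By (5) and (7), the total delay is positive with probability $1-O(1/L)$. ∎

### B.3 Proof of part (b)

Superscripts on $Z$, $B$ and $J$ below are indices.

**The law.** Let $Z_t^j$, for $1\le t\le L$ and $0\le j\le k$, and the entries of $R$ and $Q$ be independent standard normals. Put
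$$U_t=Z_t^0,\qquad W_{it}=\frac1{\sqrt k}\sum_{j=1}^kZ_i^{j-1}Z_t^j.$$
The monomials that occur are distinct, so the covariance is $\Sigma$. Lemma 2 gives (2) with $\alpha=K=1$.

Replace $Z_t^j$ by $(-1)^{j+1}Z_t^j$ and negate $R,Q,\varepsilon$. This preserves their joint law and negates every delay, so $P_k$ is symmetric. The vector $(U,Q,\varepsilon)$ has the same law as under $P_0$, and hence so do the route totals. As before, $\Gamma(\pi,P_k)=-\mathbb EA$.

**What the traveler can learn.** Put $\kappa=(kL)^{-1/2}$ and
$$B_t^0=1,\qquad B_t^j=\kappa\sum_{i<t}S_iZ_i^{j-1}\quad(1\le j\le k+1),\qquad\tau_t=B_t^1.$$
Then $A=\sqrt k\,\tau_{L+1}$. Fix the earlier signs and condition on columns $1,\dots,t-1$. For $1\le j\le k$, the variable
$$Z_t^j-B_t^jU_t-\frac\delta{\sqrt k}\sum_{i<t}s_iZ_i^{j-1}R_{it}$$
is jointly normal with $Y_t$ and the $X_{it}(s_i)$. Its covariance with $Y_t$ is $-\delta B_t^j+\delta B_t^j=0$. Its covariance with $X_{it}(s_i)$ is $(\delta-\delta)s_iZ_i^{j-1}/\sqrt k=0$.

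The other generators of $\mathcal F_t^s$ are conditionally independent of column $t$. So this variable has conditional mean zero given $\mathcal F_t^s$. Its last term has $L^2$ norm at most $\delta L$, also when the signs are random. Hence
$$\big\|\mathbb E[Z_t^j-B_t^jU_t\mid\mathcal F_t]\big\|_2\le1/L\qquad(0\le j\le k),\tag{9}$$
the case $j=0$ being trivial.

**An almost conserved quantity.** We use (9) to show that $B_t^j$ stays close to $(\tau_t)^j/j!$. Work with power series in $z$ modulo $z^{k+2}$, and set
$$B_t(z)=\sum_{j=0}^{k+1}B_t^jz^j,\qquad Z_t(z)=\sum_{j=0}^kZ_t^jz^j,\qquad J_t(z)=e^{-\tau_tz}B_t(z)=\sum_{j=0}^{k+1}J_t^jz^j.$$
We have $J_1(z)=1$ and $B_{t+1}=B_t+\kappa S_tzZ_t$. With $\theta_t=\tau_{t+1}-\tau_t=\kappa S_tU_t$,
$$\begin{aligned}J_{t+1}-J_t={}&\kappa S_tz\,e^{-\tau_tz}(Z_t-U_tB_t)\\&+(e^{-\theta_tz}-1+\theta_tz)J_t+\kappa S_tz\,(e^{-\theta_tz}-1)e^{-\tau_tz}Z_t.\end{aligned}\tag{10}$$

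Fix $b\ge1$. Let $\nu$ be the first $t$ with $|\tau_t|>b$, or $L+1$ if there is none. We claim that
$$\max_t\|J^j_{t\wedge\nu}\|_2\le C_kb^{j-1}\qquad(1\le j\le k+1).\tag{11}$$

We use induction on $j$, starting from $J_t^0=1$. On $\{t<\nu\}$, the coefficients of $e^{-\tau_tz}$ of order below $j$ are at most $b^{j-1}$ in absolute value. Moreover, $U_t$ is independent of $(J_t,\mathbf 1\{t<\nu\})$, because it occurs neither in the earlier columns nor in any observation preceding choice $t-1$.

Take the coefficient of $z^j$ in (10) and multiply it by $\mathbf 1\{t<\nu\}$. The resulting terms satisfy the following bounds.

- The first term, written as $\kappa S_tz(e^{-\tau_tz}Z_t-U_tJ_t)$, has $L^2$ norm at most $C_k\kappa b^{j-1}$ by the induction hypothesis.
- Its conditional mean given $\mathcal F_t$ has $L^2$ norm at most $C_k\kappa b^{j-1}/L$, by (9).
- The other two terms have $L^2$ norm at most $C_k\kappa^2b^{j-1}$, again by the induction hypothesis.

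Sum over $t$, using orthogonality for the martingale differences and the triangle inequality for the rest. The total is at most $C_k(\kappa\sqrt L+\kappa+\kappa^2L)b^{j-1}$, which proves (11).

**Conclusion.** The coefficient of $z^{k+1}$ in $B_\nu=e^{\tau_\nu z}J_\nu$ gives
$$B_\nu^{k+1}=\frac{(\tau_\nu)^{k+1}}{(k+1)!}+\sum_{j=1}^{k+1}J_\nu^j\frac{(\tau_\nu)^{k+1-j}}{(k+1-j)!}.$$
If $|\tau_{L+1}|>b$, then $|\tau_\nu|>b$, and therefore
$$\frac1{(k+1)!}\le\frac{|B_\nu^{k+1}|}{b^{k+1}}+\sum_{j=1}^{k+1}\frac{|J_\nu^j|}{b^j}.$$
Since $|B_\nu^{k+1}|\le\kappa\sum_i|Z_i^k|$, we have $\|B_\nu^{k+1}\|_2\le\sqrt L$. Chebyshev's inequality and (11) now give
$$\mathbb P(|\tau_{L+1}|>b)\le C_k\big(Lb^{-2k-2}+b^{-2}\big).$$
Integrating over $b\ge L^{1/(2k+2)}$ shows that $\mathbb E|A|\le C_kL^{1/(2k+2)}$. ∎

## APPENDIX C. PROOFS OF THE GUARANTEES

### C.1 Proof of Theorem 2

We describe a policy by its prefix probabilities, as in the sequence form of von Stengel (1996). Truncated linear probabilities are also familiar from randomized rounding (Charikar and Wirth, 2004).

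Take a policy with Gaussian gain at least $G/2$. Use it with probability $1/2$, and otherwise follow a uniformly random route. The mixture has Gaussian gain $\gamma\ge G/4$. Let $x_u(g)$ be the probability that it follows prefix $u$, given $g$, and put
$$w_u=\mathbb E_{P_0}x_u(g)\ge\frac1{2N},\qquad h_u=\frac{\mathbb E_{P_0}[g\,x_u(g)]}{w_u}.$$
Then $\gamma=-\sum_pw_p\langle a_p,h_p\rangle$, and Lemma 1 gives $|h_u|\le H$.

Write $ue$ for prefix $u$ extended by edge $e$. The function $x_{ue}$ depends only on the delays in $u$. By Lemma 1, $\langle h_{ue},g\rangle$ is a linear combination of those delays. The traveler can therefore compute it at the end of $u$.

**The policy.** Set
$$r=4\log(256K^2\sigma H/G),\qquad\lambda=\frac1{\mathrm eKr^{1/\alpha}H},\qquad y_u=w_u\big(1+\lambda\langle h_u,g\rangle\big).$$
By (1), $r\ge2$. We have $y_\varnothing=1$, and $y_u=\sum_ey_{ue}$ for each incomplete prefix, because the $x_u$ satisfy these identities. Under every $P$ with mean $\mu$ and covariance $\Sigma$,
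$$-\mathbb E_P\sum_py_p\langle a_p,g\rangle=\lambda\gamma.\tag{12}$$

The weights $y_u$ may be negative. Define $\pi$ to choose edge $e$ after prefix $u$ with probability $y_{ue}^+/\sum_fy_{uf}^+$. Any prefix it reaches has $y_u>0$, and the denominator is at least $y_u$, so this is well defined. By induction along prefixes, the probability $x'_u$ that $\pi$ follows $u$ satisfies $0\le x'_u\le y_u^+$.

**The truncation error.** Let $P\in\mathcal C_\alpha(K)$ and put $\Delta_p=x'_p-y_p$. Then $|\Delta_p|\le|y_p|$, $\Delta_p^+=y_p^-$ and $\sum_p\Delta_p=0$. Using $(1+v)^-\le|v|^r$ and (2), we obtain
$$\mathbb E\sum_p|\Delta_p|=2\,\mathbb E\sum_py_p^-\le2\sum_pw_p\,\mathbb E|\lambda\langle h_p,g\rangle|^r\le2\mathrm e^{-r}.$$
Also,
$$\mathbb E\sum_p|y_p|\langle a_p,g\rangle^2\le\sum_pw_p\,\|1+\lambda\langle h_p,g\rangle\|_2\,\|\langle a_p,g\rangle\|_4^2\le32K^2\sigma^2.$$
The Cauchy–Schwarz inequality and (12) give
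$$\Gamma(\pi,P)\ge\lambda G/4-8K\sigma\mathrm e^{-r/2}.$$
Since $r\mathrm e^{-r/4}\le4/\mathrm e$, the choice of $r$ makes the last term at most $\lambda G/8$. Thus $\rho(\mathcal C_\alpha(K))\ge\lambda/8$. Finally, $r\le32\log(2K\sigma H/G)$. ∎

### C.2 Proof of Theorem 3

Take a policy with Gaussian gain $\gamma\ge G/2$ and route probabilities $x_p(g)$. Put $a(g)=\sum_px_p(g)a_p$, so that $|a(g)|\le\sigma$. Let $y$ be a private standard normal vector. Then $\gamma=-\mathbb E\langle a(y),y\rangle$.

For real $\lambda$, let $\pi^\lambda$ run this policy on the vector $\mu+\Sigma^{1/2}y+\lambda(T-\mu)$. Each coordinate is available once its edge has been crossed, so $\pi^\lambda$ is a policy. Its gain is
$$\Gamma(\pi^\lambda,P)=-\mathbb E\langle a(y+\lambda g),g\rangle.$$

**Truncation.** Let $P\in\mathcal C_1^{\rm sym}(K)$. Fix an integer $n\ge4$, and put $b=\mathrm eKn\sqrt q$ and $\bar g=g\mathbf 1\{|g|\le b\}$. Applying (2) to each coordinate gives $\||g|\|_r\le Kr\sqrt q$ for $r\ge2$. Hence $\mathbb P(|g|>b)\le\mathrm e^{-n}$ and
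$$\mathbb E\big[|g|^2\mathbf 1\{|g|>b\}\big]\le\eta,\qquad\eta:=16K^2q\,\mathrm e^{-n/2}.$$
In particular, $\psi(\lambda)=-\mathbb E\langle a(y+\lambda\bar g),\bar g\rangle$ differs from $\Gamma(\pi^\lambda,P)$ by at most $\sigma\eta$.

**Expansion in $\lambda$.** The density of $y+\lambda v$ with respect to the standard normal law has the Hermite expansion
$$\exp\big(\lambda\langle y,v\rangle-\lambda^2|v|^2/2\big)=\sum_{j\ge0}\lambda^j\Psi_j(y,v).$$
Here $\Psi_j$ is homogeneous of degree $j$ in $v$, terms of different degree are orthogonal, and
$$\mathbb E_y[\Psi_j(y,v)\Psi_j(y,v')]=\langle v,v'\rangle^j/j!.$$
The series converges in $L^2$ uniformly over $|v|\le b$. Therefore $\psi(\lambda)=\sum_jd_j\lambda^j$, where
$$d_j=-\mathbb E_y\big\langle a(y),\mathbb E_g[\bar g\,\Psi_j(y,\bar g)]\big\rangle.$$

By symmetry, $d_j=0$ for even $j$. The matrix $I-\mathbb E[\bar g\bar g^\top]$ is positive semidefinite with trace at most $\eta$, so $|d_1-\gamma|\le\sigma\eta$.

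For odd $j$, let $\bar g'$ be an independent copy of $\bar g$. Apply Cauchy–Schwarz, and then (2) conditionally on $\bar g'$. This gives
$$d_j^2\le\sigma^2\,\frac{\mathbb E\langle\bar g,\bar g'\rangle^{j+1}}{j!}\le\sigma^2\,\frac{(Kb(j+1))^{j+1}}{j!}\le\sigma^2(j+1)(\mathrm eKb)^{j+1}.$$
Put
$$\lambda_0=\frac1{4\sqrt{\mathrm eKb}}=\frac1{4\mathrm eK\sqrt n\,q^{1/4}}.$$
Then $|d_j|\lambda_0^j\le\sigma2^{-j}/\lambda_0$. On $[-\lambda_0,\lambda_0]$, the function $\psi$ is therefore within $\sigma2^{-n}/\lambda_0$ of the odd polynomial $\sum_{j\le n}d_j\lambda^j$.

**Randomizing $\lambda$.** Let $\pi$ draw $\xi$ as in Lemma 3 and run $\pi^{\lambda_0\xi}$. This policy does not depend on $P$, and
$$\Gamma(\pi,P)\ge\frac{\lambda_0d_1}n-\sigma\eta-\frac{\sigma2^{-n}}{\lambda_0}\ge\frac{\lambda_0G}{2n}-2\sigma\eta-\frac{\sigma2^{-n}}{\lambda_0}.$$
By (1), $2Kq\sigma/G\ge2K\sqrt q$. Hence the choice $n=\lceil C\log(2Kq\sigma/G)\rceil$, with $C$ a sufficiently large absolute constant, makes the two error terms together at most $\lambda_0G/(4n)$. We conclude that
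$$\rho(\mathcal C_1^{\rm sym}(K))\ge\frac{\lambda_0}{4n}=\frac1{16\,\mathrm eKn^{3/2}q^{1/4}}.\qquad∎$$
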